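# Conditional Two-Sample Testing When the Density Ratio Cannot Be Estimated

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee, Cha and Kim proved that conditional two-sample testing is impossible without assumptions, and built tests that work when the covariate density ratio is accurately estimated. We ask when impossibility returns as the dimension $p$ of a log-linear density ratio grows, with the response left unrestricted. It returns well after the ratio has become inestimable. For Gaussian covariates with known covariance, we attach an integer order $\kappa$ to an alternative through a moment problem on the line, and show that the sample size $n$ needed to detect it is of exact order $p^{\kappa/(\kappa+1)}$. Every order occurs, so there are infinitely many phase transitions between $\sqrt p$ and $p$, and one finite-sample valid test attains them all. The minimax detection radius in importance-weighted maximum mean discrepancy is of order $n^{-1/2}$ if and only if $p=O(n)$, equals $n^{-1/(2a)+o(1)}$ when $p=n(\log n)^a$ with $a\ge1$, and vanishes if and only if $p\le n^{1+o(1)}$. The last threshold persists when the covariate distribution is unknown, sub-Gaussian and well conditioned.

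## 1 Introduction

### 1.1 Problem Setup

For $j\in\{1,2\}$, let $V_i^{(j)}=(X_i^{(j)},Y_i^{(j)})$, $i\le n$, be independent draws from a distribution $P^{(j)}$ on $\mathbb R^p\times\mathcal Y$. Write $P=(P^{(1)},P^{(2)})$, and let $\mathbb E_j$ denote expectation under $P^{(j)}$. The null hypothesis is
$$H_0:\ P^{(1)}_{Y|X}=P^{(2)}_{Y|X}.$$
Lee, Cha and Kim (2024, Theorem 1) showed that a test valid over all continuous nulls has no power. Their density-ratio framework avoids this obstruction by estimating $r_X=dP_X^{(1)}/dP_X^{(2)}$, and it needs no model for the response. Given a feature map $\psi$ into a separable Hilbert space with $\|\psi\|\le1$, their kernel test targets the weighted maximum mean discrepancy (MMD)
$$\Delta(P)=\big\|\mathbb E_1\psi(V)-\mathbb E_2\{r_X(X)\psi(V)\}\big\|,$$
which is zero under $H_0$.

Their simulations use the design
$$X^{(1)}\sim N(\mu_1,I_p),\qquad X^{(2)}\sim N(\mu_2,I_p), \tag{1}$$
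in which $r_X$ is log-linear. Their theory asks for a mean squared error of $o(n^{-1/2})$ in estimating $r_X$, which at the parametric rate $p/n$ means $p=o(\sqrt n)$. They also report a loss of size control on a dataset with $p=81$. This suggests the following question.

> *As $p$ grows, does the hardness result return as soon as the density ratio can no longer be estimated? If not, when does it return?*

Let $\mathcal G$ consist of all pairs satisfying (1), with arbitrary means and arbitrary conditional distributions of the response. Let $\mathcal G_0\subset\mathcal G$ be the nulls. Any known common covariance reduces to (1) by whitening. In Sections 2 and 3, a test $\phi$ has *level $\alpha$* if $\sup_{P\in\mathcal G_0}\mathbb E_P\phi\le\alpha$. Throughout, $n\ge3$ and
$$\Lambda=\max(1,p/n).$$

### 1.2 An Overview of Our Results

Our first contribution is an exact answer for fixed alternatives in $\mathcal G$. We define the order $\kappa$ of an alternative by a moment problem. No valid test has nontrivial power when $n\ll p^{\kappa/(\kappa+1)}$ (Theorem 1). A single valid test, which does not know $\kappa$, is consistent when $n\gg p^{\kappa/(\kappa+1)}$ (Theorem 2). The critical sample sizes are therefore
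$$p^{1/2},\quad p^{2/3},\quad p^{3/4},\quad\dots,$$
and each occurs. At all of them, no estimator of $r_X$ is asymptotically better than the constant function $1$.

Our second contribution concerns shrinking alternatives. Theorem 3 bounds the minimax detection radius in $\Delta$ from both sides for every $(n,p)$. The bounds identify the root-$n$ regime, the consistency regime and the exponents in between.

Finally, Theorem 4 shows that testing with sublinearly many observations needs neither Gaussianity nor a known covariance. It does need some control of the conditioning of the covariates: without it, the hardness result returns for every single alternative once $p\gg n$ (Proposition 2).

### 1.3 Literature Review

The hardness of conditional testing originates with Shah and Peters (2020). Tests based on density ratios include those of Hu and Lei (2024), Lee, Cha and Kim (2024), Chen and Lei (2025), and Bordino and Berrett (2025). Their guarantees require nuisance functions that are known or consistently estimated.

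The closest work on inference without consistent nuisance estimation concerns missing data and treatment effects with $p$ proportional to $n$. Celentano and Wainwright (2023) obtain consistency under a linear outcome model with Gaussian covariates of known or estimable covariance. Chen, Liu and Mukherjee (2024) obtain root-$n$ inference when both nuisance functions follow generalized linear models, with known covariance when $p>n$. We assume no outcome model, allow $p/n\to\infty$, and prove matching lower bounds.

Sample sizes of the form $p^{1-1/k}$ appear in the work of Kong and Valiant (2018) on estimating the accuracy of the best linear predictor. There they are caused by an unknown covariance, and $\sqrt p$ observations suffice when the covariance is known. Here they arise with identity covariance and are caused by the unrestricted response. The tree statistics of Section 4 extend their path statistics. Proposition 2 is in the spirit of their lower bound for unrestricted covariance and that of Verzelen and Gassiat (2018).

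Several of our tools are classical. Polynomial approximation with unbiased estimation, paired with moment matching, follows Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Moment matching along a hidden direction is used by Diakonikolas, Kane and Stewart (2017) and Damian et al. (2024) to prove computational lower bounds, whereas ours hold for all tests. Bounding a posterior overlap by a second moment is an idea we take from Banks et al. (2018). The main new difficulty is that both hypotheses are easily distinguished from pure noise when $n\gg\sqrt p$, so the two mixtures must be compared directly (Lemma 3).

## 2 Hardness Result

Write $\theta=\mu_1-\mu_2=\tau v$ with $\tau\ge0$ and $\|v\|=1$, and let $T=v^\top(X-\mu_2)$. Then $T$ has distribution $\nu_1=N(\tau,1)$ in the first group and $\nu_2=N(0,1)$ in the second, and
$$r_X(X)=r(T),\qquad r(t)=e^{\tau t-\tau^2/2}.$$

In this section and in Section 3.1, we take $\mathcal Y=[-1,1]$. The *profile* of $P\in\mathcal G$ is $(\tau,m_1,m_2)$, where $m_j(t)=\mathbb E_j(Y\mid T=t)$. The part of $X-\mu_2$ orthogonal to $v$ is independent of $T$ and has the same distribution in both groups. Hence $H_0$ implies $m_1=m_2$.

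We call a profile an *alternative profile* if $\tau>0$ and $m_1\neq m_2$ on a set of positive measure. If $r_X$ is known, importance weighting detects such a profile from a number of observations that does not depend on $p$. If $r_X$ is unknown, the following quantity governs the problem.

**Definition 1 (Order).** A profile is *$k$-maskable* if some measurable $m:\mathbb R\to[-1,1]$ satisfies
$$\int t^l m\,d\nu_j=\int t^l m_j\,d\nu_j\qquad\text{for }j\in\{1,2\},\ 0\le l\le k. \tag{2}$$
Its *order* $\kappa$ is the smallest $k\ge1$ for which it is not $k$-maskable.

**Proposition 1.** *Every alternative profile has finite order. For every $\tau>0$ and $k\ge1$, there is an alternative profile of order $k$ with $\max_j\|m_j\|_\infty<1$.*

**Example 1 (Pure group effect).** Let $m_1\equiv\delta$ and $m_2\equiv-\delta$, with $0<\delta<1$. By the Hahn–Banach theorem, this profile is $k$-maskable if and only if $\delta\le\delta_k$, where
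$$\delta_k=\min\Big\{\int|Ar-B|\,d\nu_2:\ A,B\text{ polynomials of degree at most }k,\ \int(Ar+B)\,d\nu_2=1\Big\}.$$
Each $\delta_k$ is positive because $r$ is not a rational function, and $\delta_k\downarrow0$ by Proposition 1. Thus the order tends to infinity as $\delta\downarrow0$.

For $\mathbf m=(m_1,m_2)$, let $P_{v,\tau,\mathbf m}\in\mathcal G$ be the pair with
$$\mu_1=\tau v,\qquad \mu_2=0,\qquad Y\in\{-1,1\},\qquad \mathbb E_j(Y\mid X)=m_j(v^\top X).$$
Let $\pi_0$ be the uniform distribution on the unit sphere of $\mathbb R^p$.

**Theorem 1.** *Fix an alternative profile of order $\kappa$ with $\max_j\|m_j\|_\infty<1$. If $p\to\infty$ and $n/p^{\kappa/(\kappa+1)}\to0$, then every sequence of level-$\alpha$ tests satisfies*
$$\limsup\int\mathbb E_{P_{v,\tau,\mathbf m}}(\phi)\,\pi_0(dv)\le\alpha .$$

For a rotation-invariant test, the integrand is constant, so the bound applies to each single alternative. By Example 1, for every $\gamma<1$ there is a fixed pure group effect that cannot be detected from $p^\gamma$ observations.

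The density ratio is inestimable throughout the wider range $n=o(p)$. Let $R$ be the inner product of $v\sim\pi_0$ with a draw from its posterior. The Bayes risk for estimating $r_X$ in squared $L^2(P_X^{(2)})$ loss is $e^{\tau^2}-\mathbb Ee^{\tau^2R}$. By Lemma 2, this tends to $e^{\tau^2}-1$, the risk of the constant function $1$.

## 3 Approach via Hermite Expansion

### 3.1 Algorithm and Guarantees

Let $h_k$ be the probabilists' Hermite polynomials, so that $r=\sum_k\tau^kh_k/k!$. Although $r_X$ cannot be estimated, we can estimate
$$S_{j,k}=\frac{\tau^k}{k!}\,\mathbb E_j\big[\psi(V)\,h_k\{v^\top(X-\mu_j)\}\big].$$
These quantities satisfy
$$\Delta(P)=\Big\|S_{1,0}-\sum_{k\ge0}S_{2,k}\Big\|,\qquad \|S_{j,k}\|\le\frac{\tau^k}{\sqrt{k!}}. \tag{3}$$

Define the Hermite tensor $W_k(z;a)=\mathbb E(z+\mathrm i\sqrt a\,G)^{\otimes k}$, where $G\sim N(0,I_p)$. Split each sample into three blocks of size $N=\lfloor n/3\rfloor$. The difference of the covariate means in the third blocks is $\hat\theta\sim N(\theta,s^2I_p)$, with $s^2=2/N$. Set
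$$\hat S_{j,k}=\frac1{N\,k!}\sum_{i=1}^N\psi(V_i^{(j)})\,\big\langle W_k(X_i^{(j)}-X_{N+i}^{(j)};2),\,W_k(\hat\theta;s^2)\big\rangle,\qquad \hat U=\|\hat\theta\|^2-ps^2 .$$
Lemma 1 shows that these are unbiased for $S_{j,k}$ and $\tau^2$, and that $\hat S_{j,k}$ has variance $O(\Lambda^k/n)$. No tensor has to be formed, since Mehler's formula gives
$$\sum_{k\ge0}\frac{u^k}{k!}\langle W_k(x;a),W_k(z;b)\rangle=(1-abu^2)^{-p/2}\exp\bigg\{\frac{2u\,x^\top z-u^2(b\|x\|^2+a\|z\|^2)}{2(1-abu^2)}\bigg\}.$$

Now take $\psi(x,y)=y$. The vector $\mathbf s_k=(\tau^2,(S_{j,l})_{j\le2,\,0\le l\le k})$ depends only on the profile. Let $\mathcal Z_k\subset\mathbb R^{2k+3}$ be the set of its values over all profiles with $\tau\ge0$ and $m_1=m_2$.

**Algorithm 1.**

1. For $1\le k\le n$, compute $\hat{\mathbf s}_k=(\hat U,(\hat S_{j,l})_{j\le2,\,0\le l\le k})$ and $d_k=\min\{1,\operatorname{dist}(\hat{\mathbf s}_k,\mathcal Z_k)\}$.
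2. With the constants $C_{k,L}$ of (4) in Appendix A.3, compute
$$\mathcal E=\sum_{k=1}^n\sum_{L=1}^\infty2^{-k-L}\,\frac{n\,d_k^2}{C_{k,L}\Lambda^k}\,\mathbb 1(\hat U\le L).$$
3. Reject $H_0$ if $\mathcal E\ge1/\alpha$.

**Theorem 2.** *Algorithm 1 has level $\alpha$ for every $n$ and $p$. Fix an alternative profile of order $\kappa$. If $n/p^{\kappa/(\kappa+1)}\to\infty$, its power tends to one uniformly over all $P\in\mathcal G$ with that profile.*

Together, Theorems 1 and 2 determine the sample complexity with no logarithmic gap.

### 3.2 Kernel MMD

Fix $\bar\tau>0$ and $\alpha,\beta>0$ with $\alpha+\beta<1$. The *detection radius* $\rho^*(n,p)$ is the infimum of those $\rho$ for which some level-$\alpha$ test has power at least $1-\beta$ at every $P\in\mathcal G$ with $\tau\le\bar\tau$ and $\Delta(P)\ge\rho$. The shift remains unrestricted under the null. Define
$$\rho_c(n,p)=\sum_{k\ge0}c^{k+1}b_k,\qquad b_k=\frac1{\sqrt{k!}}\min\Big\{1,\sqrt{\Lambda^k/n}\Big\}.$$

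**Theorem 3.** *There are $c,C>0$, depending only on $(\bar\tau,\alpha,\beta)$, such that the following hold for all $n$ and $p$.*

*(a) For every response space and every feature map with $\|\psi\|\le1$, we have $\rho^*(n,p)\le\rho_C(n,p)$.*

*(b) For $\mathcal Y=\{-1,1\}$ and $\psi(x,y)=y$, we have $\rho^*(n,p)\ge\rho_c(n,p)$.*

The test in (a) truncates the series (3). The two bounds differ in a constant that enters each term geometrically, and this is precise enough to give the following.

**Corollary 1.** *In the setting of Theorem 3(b), let $n\to\infty$.*

1. *$\rho^*\asymp n^{-1/2}$ if and only if $p=O(n)$.*
2. *If $p=\lfloor n(\log n)^a\rfloor$ with $a>0$, then $\rho^*=n^{-1/\{2\max(a,1)\}+o(1)}$.*
3. *$\rho^*\to0$ if and only if $p\le n^{1+o(1)}$.*

## 4 Approach via Population Gradient Descent

We now leave the covariate distribution unknown. Write $\tilde X=(1,X^\top)^\top$, and fix $M\ge4$.

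**Assumption 1.** We have $r_X(X)=\exp(\vartheta^\top\tilde X)$ with $\|\vartheta\|\le M$. Moreover, every unit vector $a\in\mathbb R^{p+1}$ satisfies
$$\mathbb E_2(a^\top\tilde X)^2\ge1/M\qquad\text{and}\qquad\mathbb E_2\exp\{(a^\top\tilde X)^2/M\}\le2 .$$

Let $\mathcal Q_M$ be the class of pairs satisfying Assumption 1. The vector $\vartheta$ minimizes a convex population loss, the dual of entropy balancing (Hainmueller, 2012). A bounded number of gradient steps on this loss brings us close to $\vartheta$. The iterates cannot be estimated when $p\gg n$. However, once the exponential is replaced by a polynomial, the weighted mean embedding that they produce has an unbiased estimator with small variance.

**Theorem 4.** *For every $\epsilon>0$, there are $k\ge1$ and $C$, depending only on $(M,\epsilon)$, and an estimator $\tilde\Delta$ such that*
$$\sup_{P\in\mathcal Q_M}\mathbb P_P\big\{|\tilde\Delta-\Delta(P)|\ge\epsilon/2\big\}\le C\Lambda^k/n .$$
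*Hence, within $\mathcal Q_M$, $O(p^{k/(k+1)})$ observations suffice to test $H_0$ against $\Delta(P)\ge\epsilon$ with any fixed error probabilities. For $\mathcal Y=\{-1,1\}$ and $\psi(x,y)=y$, the detection radius with both hypotheses taken in $\mathcal Q_M$ tends to zero as $n\to\infty$ if and only if $p\le n^{1+o(1)}$.*

Log-linearity alone does not suffice, even for Gaussian covariates.

**Proposition 2.** *Enlarge $\mathcal G$ by allowing an arbitrary common positive definite covariance in (1). Let $p>2n+3$ and $\Gamma=\{1-2n/(p-3)\}^{-1/2}$. If $\phi$ has level $\alpha$ over the nulls in the enlarged class, then every $P$ in that class satisfies*
$$\mathbb E_P\phi\le\min\Big\{\alpha+\tfrac12\sqrt{\Gamma-1},\ 1-(1-\alpha)^2/\Gamma\Big\}.$$

## 5 Conclusion

Accurate estimation of the density ratio is not necessary for conditional two-sample testing, even when nothing is assumed about the response. In the Gaussian design, hardness returns in stages as $p$ grows from $n$ to $n^2$, with alternatives of order $\kappa$ disappearing at $p\asymp n^{1+1/\kappa}$.

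Two questions remain open. Our tests are calibrated by moment inequalities, so their constants are conservative, and practical use would call for limiting null distributions. Also, Theorem 4 locates the consistency threshold over $\mathcal Q_M$ but does not give the best exponent for a given $\epsilon$.

---

## Appendix

**Overview.** Appendix A proves the results in the order stated. It relies on four lemmas, which are proved in Appendix B.

**Notation.** We write $\bar P_{\tau,\mathbf m}$ for the law of the two samples when $v\sim\pi_0$ and the data are then drawn from $P_{v,\tau,\mathbf m}$. Tensors carry the Frobenius inner product. Constants may change between occurrences and never depend on $n$ or $p$.

## A Proofs

### A.1 Proof of Proposition 1

The functions $m$ satisfying (2) form a weak-* compact subset of $L^\infty$, and these sets decrease with $k$. If none is empty, some $m$ satisfies (2) for every $k$. Polynomials are dense in $L^2(\nu_j)$, so $m_1=m=m_2$ almost everywhere. This proves the first claim.

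For the second, let $A$ minimize $\int|A|\,d\nu_2$ among monic polynomials of degree $k$, and put $g=\operatorname{sign}A$. By first-order optimality, $g$ is orthogonal in $L^2(\nu_2)$ to all polynomials of degree below $k$. Thus $m=0$ shows that $(\tau,0,ag)$ is $(k-1)$-maskable for every $a\in[0,1]$.

Suppose that $m$ satisfies (2) for $(\tau,0,g)$. Then $\int mA\,d\nu_2=\int|A|\,d\nu_2$, which forces $m=g$. This gives $\int mA\,d\nu_1>0$, contradicting $m_1=0$. By compactness, the set of $a$ for which $(\tau,0,ag)$ is $k$-maskable is closed. It omits $1$, so it omits some $a\in(0,1)$. ∎

### A.2 Proof of Theorem 1

It suffices to find a mixture of nulls whose total variation distance from $\bar P_{\tau,\mathbf m}$ tends to zero. Let $\eta=1-\max_j\|m_j\|_\infty$.

**(i) The case $\kappa\ge2$.** Let $m$ satisfy (2) with $k=\kappa-1$, and put $\mathbf m^\circ=(m,m)$. Then $\bar P_{\tau,\mathbf m^\circ}$ is a mixture of nulls. For integers $t\ge0$, define
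$$\lambda=1-\eta/4,\qquad \mathbf m^{t}=\mathbf m^\circ+\lambda^t(\mathbf m-\mathbf m^\circ),\qquad\epsilon_t=\lambda^t\eta/2,\qquad\mathbf f=(\mathbf m^\circ-\mathbf m)/2 .$$
Then $\mathbf m^{t+1}=\mathbf m^t+\epsilon_t\mathbf f$ and $\|m_j^t\|_\infty\le1-2\epsilon_t$. Also, $|\int m_j^t\,d\nu_j|=|\int m_j\,d\nu_j|\le1-\eta$. Each $f_j$ is bounded by one and is orthogonal in $L^2(\nu_j)$ to polynomials of degree below $\kappa$. Hence Lemma 3 applies to every step.

For fixed $(n,p)$, we have $\bar P_{\tau,\mathbf m^t}\to\bar P_{\tau,\mathbf m^\circ}$ in total variation. The triangle and Pinsker inequalities therefore give
$$\mathrm{TV}(\bar P_{\tau,\mathbf m},\bar P_{\tau,\mathbf m^\circ})\le C\sum_{t\ge0}\lambda^{t/2}\big\{n\,(n/p+p^{-1/2})^\kappa\big\}^{1/2}.$$
This tends to zero because $n^{\kappa+1}/p^\kappa\to0$ and $np^{-\kappa/2}\le n/p\to0$.

**(ii) The case $\kappa=1$.** Let $q_j=\int m_j\,d\nu_j\in(-1,1)$. Choose a fixed $\tau'$ so large that, with $\gamma=\Phi(-\tau'/2)$, the solution of
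$$(1-\gamma)a+\gamma b=q_1,\qquad\gamma a+(1-\gamma)b=q_2$$
lies in $[-1,1]^2$. Let $m(t)=a$ for $t>\tau'/2$ and $m(t)=b$ otherwise. Under the null mixture $\bar P_{\tau',(m,m)}$, the responses then have means $q_1$ and $q_2$.

Thus $\bar P_{\tau,\mathbf m}$ and $\bar P_{\tau',(m,m)}$ share the reference law $Q$ of Lemma 2. By part (a) of that lemma, each has $\chi^2$ divergence from $Q$ at most $\mathbb Ee^{Cn|\zeta|}-1$, where $\zeta$ is the inner product of two independent draws from $\pi_0$. Since $n/\sqrt p\to0$, this tends to zero by (F4) in Appendix B. ∎

### A.3 Proof of Theorem 2

**(i) Level.** Under a null, $\mathbf s_k\in\mathcal Z_k$, so $d_k\le\|\hat{\mathbf s}_k-\mathbf s_k\|$. Apply Lemma 1(a) if $\tau^2\le L+1$. Otherwise, apply Lemma 1(b) and use $d_k\le1$. We obtain constants $C_{k,L}$ such that, for $1\le k\le n$,
$$\sup_{P\in\mathcal G_0}\mathbb E_P\{d_k^2\,\mathbb 1(\hat U\le L)\}\le C_{k,L}\Lambda^k/n. \tag{4}$$
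Therefore $\mathbb E_P\mathcal E\le1$, and Markov's inequality gives the level.

**(ii) Power.** The set $\mathcal Z_\kappa$ is closed. Indeed, the unit ball of $L^\infty$ is weak-* sequentially compact, and translation is continuous in $L^1(\mathbb R)$. Since $\tau>0$, the statement $\mathbf s_\kappa\in\mathcal Z_\kappa$ is equivalent to $\kappa$-maskability. Hence $\operatorname{dist}(\mathbf s_\kappa,\mathcal Z_\kappa)$ is a positive number depending only on the profile.

The hypothesis gives $\Lambda^\kappa/n\to0$. By Lemma 1(a), $\hat{\mathbf s}_\kappa\to\mathbf s_\kappa$ in probability, uniformly over pairs with the given profile. The term of $\mathcal E$ with $k=\kappa$ and $L=\lceil\tau^2\rceil+1$ therefore diverges in probability, with the same uniformity. ∎

### A.4 Proof of Theorem 3

**(i) Upper bound.** Let $L=\lceil\bar\tau^2\rceil+1$, and let $K$ be the largest integer in $[0,\log n]$ with $\Lambda^K\le n$. Define
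$$\hat\Delta=\Big\|\hat S_{1,0}-\sum_{k\le K}\hat S_{2,k}\Big\|.$$
If $k>K$, then $\Lambda^k>n$ or $k>\log n$. In both cases $1/\sqrt{k!}\le e^kb_k$. By (3), Lemma 1(a) and Minkowski's inequality, there is $C_1$ such that
$$\{\mathbb E(\hat\Delta-\Delta)^2\}^{1/2}\le\sigma:=\rho_{C_1}(n,p)\qquad\text{whenever }\tau^2\le L+1 .$$
Since $\sigma\ge C_1^2b_1$, we may also arrange that $\sigma^2\ge\min(1,C_L\Lambda/n)$, with $C_L$ from Lemma 1.

If $\sigma^2>\min(\alpha,\beta/2)$, the claim follows from the trivial bound $\rho^*\le2$. Otherwise, reject when $\hat U\le L$ and $\hat\Delta>\sigma/\sqrt\alpha$. A null with $\tau^2\le L+1$ is rejected with probability at most $\alpha$ by Markov's inequality. Any other null is rejected with probability at most $\sigma^2\le\alpha$ by Lemma 1(b).

If $\tau\le\bar\tau$, then $\mathbb P(\hat U>L)\le\sigma^2\le\beta/2$. The power is thus at least $1-\beta$ when $\Delta\ge\sigma\{\alpha^{-1/2}+(2/\beta)^{1/2}\}$. Finally, $C'\rho_{C_1}\le\rho_{C'C_1}$ for $C'\ge1$.

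**(ii) An approximation bound.** Take $\tau=\bar\tau$ and $k\ge1$, with all norms under $\nu_2$. Let $g=r-q$, where $q$ is a polynomial of degree below $k$. Then $\|g\|_2\ge\tau^k/\sqrt{k!}$. Separate the Hermite components of $g$ of degree below $k$ from the rest. By (F3),
$$\|g\|_4\le3^{k/2}\|g\|_2+\sum_{l\ge k}\frac{(\sqrt3\tau)^l}{\sqrt{l!}}\le C3^{k/2}\|g\|_2 .$$
Hölder's inequality gives $\|g\|_2^3\le\|g\|_1\|g\|_4^2$, so $\|g\|_1\ge c(\tau/3)^k/\sqrt{k!}$. By the Hahn–Banach theorem, there is a function $f$, bounded by one and orthogonal to polynomials of degree below $k$, with
$$\int fr\,d\nu_2\ge c\,(\tau/3)^k/\sqrt{k!}. \tag{5}$$

**(iii) Lower bound.** Compare the null profile $(\tau,0,0)$ with $(\tau,0,af/2)$, where $0<a\le1$. The latter has $\Delta=(a/2)\int fr\,d\nu_2$. Lemma 3 with $\eta=1$ and $\epsilon=1/2$ gives
$$\mathrm{KL}\big(\bar P_{\tau,(0,af/2)}\,\|\,\bar P_{\tau,(0,0)}\big)\le na^2\big\{C(n/p+\sqrt{k/p})\big\}^k, \tag{6}$$
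where $C$ does not depend on $k$. If this is at most $(1-\alpha-\beta)^2$, Pinsker's inequality yields $\rho^*\ge\Delta$.

If $p>n^{3/2}$, take $k=2$ and let $a$ be a small constant. Then $\rho^*$ is bounded below by a constant. This proves the claim, because $\rho_c\le2c$ for $c\le1/2$.

If $p\le n^{3/2}$, it suffices to show that $\rho^*\ge c_1^{k+1}b_k$ for every $k$, since then $\rho^*\ge\rho_{c_1/2}$. There are three cases.

- For $k=0$, compare the null with the profile $(\tau,0,c/\sqrt n)$. The divergence is at most $c^2$, so $\rho^*\ge c/\sqrt n$ for small $c$.
- If $p\le n$ or $k>\log n$, then $e^{-k}b_k\le n^{-1/2}$, and the first case applies.
- Otherwise $p>n$ and $kp\le n^2$, so (6) is at most $na^2(2C/\Lambda)^k$. Choose $a=(1-\alpha-\beta)\min\{1,(\Lambda/2C)^{k/2}n^{-1/2}\}$ and use (5). ∎

### A.5 Proof of Corollary 1

By Theorem 3, it suffices to prove each statement for $\rho_c$, with $c>0$ arbitrary and fixed. The first follows from
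$$cn^{-1/2}+c^2\min\{1,\sqrt{\Lambda/n}\}\le\rho_c\le n^{-1/2}\sum_kc^{k+1}\Lambda^{k/2}/\sqrt{k!}.$$

For the second, let $a\ge1$ and $k_0=\lfloor\log n/\log\Lambda\rfloor$. Then $k_0!=n^{1/a+o(1)}$ and $c^{k_0}=n^{o(1)}$. For $k>k_0$ we have $b_k=1/\sqrt{k!}$, so these terms sum to $n^{-1/(2a)+o(1)}$. For large $n$ we have $k_0\le\Lambda$, so $b_k$ increases on $k\le k_0$ and is at most $1/\sqrt{k_0!}$ there. These terms contribute at most $n^{-1/(2a)+o(1)}$. The case $a<1$ follows from monotonicity in $\Lambda$ and the term $k=0$.

For the third, if $\log\Lambda=o(\log n)$, then each $b_k\to0$ and dominated convergence applies. Otherwise, some fixed $k$ has $b_k=1/\sqrt{k!}$ along a subsequence. ∎

### A.6 Proof of Theorem 4

**(i) Approximating the weights.** Constants in this step depend only on $M$. Let
$$\mathcal L(u)=\mathbb E_2e^{u^\top\tilde X}-u^\top\mathbb E_1\tilde X,\qquad\mathcal B=\{u:\|u-\vartheta\|\le M\}.$$
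Then $\nabla\mathcal L(\vartheta)=0$ and $0\in\mathcal B$. Assumption 1 gives $\mathbb E_2e^{4|u^\top\tilde X|}\le C$ on $\mathcal B$. It also gives $\mathbb E_2|a^\top\tilde X|^l\le(C\sqrt l)^l$ for unit vectors $a$. Since $\mathbb E_2r_X^2\le C$, moment bounds of the same form hold under $\mathbb E_1$.

By the Cauchy–Schwarz inequality,
$$M^{-2}\le\mathbb E_2\{(a^\top\tilde X)^2e^{u^\top\tilde X}\}\ \mathbb E_2\{(a^\top\tilde X)^2e^{-u^\top\tilde X}\},$$
and both factors are bounded above on $\mathcal B$. Hence $c_1I\preceq\nabla^2\mathcal L\preceq C_1I$ on $\mathcal B$.

Let $e_K(t)=\sum_{l\le K}t^l/l!$. Uniformly over $u\in\mathcal B$,
$$\|e^{u^\top\tilde X}-e_K(u^\top\tilde X)\|_{L^2(P^{(2)})}\le\xi_K:=\sum_{l>K}(C\sqrt l)^l/l!,$$
and $\xi_K\to0$. Starting from $u_0=0$, define
$$u_{t+1}=u_t-C_1^{-1}\big[\mathbb E_2\{\tilde X\,e_K(u_t^\top\tilde X)\}-\mathbb E_1\tilde X\big]. \tag{7}$$
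If $u_t\in\mathcal B$, then
$$\|u_{t+1}-\vartheta\|\le(1-c_1/C_1)\|u_t-\vartheta\|+C\xi_K.$$
For large $K$, all iterates therefore stay in $\mathcal B$, and $\|u_J-\vartheta\|\le M(1-c_1/C_1)^J+C\xi_K$. The map $u\mapsto e^{u^\top\tilde X}$ is $C$-Lipschitz from $\mathcal B$ to $L^2(P^{(2)})$. We can thus fix $J$ and $K$, depending only on $(M,\epsilon)$, so that
$$F=\mathbb E_1\psi(V)-\mathbb E_2\{\psi(V)\,e_K(u_J^\top\tilde X)\}\quad\text{satisfies}\quad\big|\|F\|-\Delta\big|\le\epsilon/4 .$$

**(ii) Estimating $F$.** Define *tree vectors* recursively as vectors of the form $\mathbb E_j\{\tilde X\prod_c\tilde X^\top w_c\}$, where the finite, possibly empty, product runs over tree vectors $w_c$. By induction in (7), $u_J$ is a linear combination of tree vectors. Expanding $e_K$ then writes $F$ as a linear combination of the tree functionals in Lemma 4. The trees and coefficients depend only on $(J,K,C_1)$.

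Lemma 4 gives an unbiased estimator $\tilde F$ with $\mathbb E\|\tilde F-F\|^2\le C\Lambda^k/n$, where $k\ge1$ bounds the number of edges. Take $\tilde\Delta=\|\tilde F\|$ and apply Chebyshev's inequality. If $n\le k$, the stated bound is trivial after enlarging $C$. The test rejects when $\tilde\Delta\ge\epsilon/2$.

**(iii) The threshold.** If $p\le n^{1+o(1)}$, then $\Lambda^k/n\to0$ for each fixed $k$. The radius is then eventually at most any given $\epsilon$.

Conversely, all pairs used in Section A.4(iii) with $\tau=1$ belong to $\mathcal Q_M$. Indeed, they have $\|\vartheta\|^2=5/4$ and $\mathbb E_2\tilde X\tilde X^\top=I$, and the exponential moment in Assumption 1 is at most $e^{1/4}\sqrt2<2$. The radius is therefore at least $\rho_c(n,p)$, and Section A.5 completes the proof. ∎

### A.7 Proof of Proposition 2

After an affine transformation, $P$ satisfies (1) with $\mu_2=0$. Let $u$ be uniform on the unit sphere of a hyperplane through the origin orthogonal to $\mu_1$. For small $\eta>0$, give the two groups the covariate distributions
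$$N\big(\mu_j\pm\eta u,\ I_p-(1-\eta^4)uu^\top\big),$$
with the plus sign for $j=1$. In both groups, draw the response from $P^{(1)}_{Y|X}$ if $u^\top X>0$ and from $P^{(2)}_{Y|X}$ otherwise. This defines a null pair.

Outside an event of probability at most $2n\Phi(-1/\eta)$, every observation in group $j$ uses $P^{(j)}_{Y|X}$. Let $\bar P_\eta$ be the mixture over $u$ in which this always happens. Then $\mathbb E_{\bar P_\eta}\phi\le\alpha+o(1)$ as $\eta\downarrow0$.

Given $u$, the likelihood ratio of one observation relative to $P$ is $\ell(u^\top X)$, where $\ell=dN(\pm\eta,\eta^4)/dN(0,1)$. A standard bivariate normal density with correlation $\zeta=u^\top u'$ is at most $(2\pi)^{-1}(1-\zeta^2)^{-1/2}$. Hence, with $Z\sim N(\eta,\eta^4)$,
$$\mathbb E_P\{\ell(u^\top X)\ell(u'^\top X)\}\le(1-\zeta^2)^{-1/2}\big(\mathbb Ee^{Z^2/2}\big)^2,$$
and the last factor tends to one. For independent $u$ and $u'$, we have $\zeta^2\sim\mathrm{Beta}\{1/2,(p-2)/2\}$. The divergence $\chi^2_\eta$ of $\bar P_\eta$ from the sampling law under $P$ thus satisfies
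$$\limsup_{\eta\downarrow0}(1+\chi_\eta^2)\le\mathbb E(1-\zeta^2)^{-n}=\prod_{i=1}^n\frac{p-1-2i}{p-2-2i}\le\prod_{i=1}^n\Big(\frac{p-1-2i}{p-3-2i}\Big)^{1/2}=\Gamma .$$
The first bound follows from $\mathrm{TV}\le\frac12\sqrt{\chi^2}$. The second follows from $\{\mathbb E_{\bar P_\eta}(1-\phi)\}^2\le(1+\chi_\eta^2)\,\mathbb E_P(1-\phi)$. ∎

## B Supporting Lemmas

We use four standard facts; see Janson (1997) for the first three. Let $G\sim N(0,I_p)$.

- **(F1)** For $0\le b\le a$, we have $\mathbb EW_k(z+\sqrt b\,G;a)=W_k(z;a-b)$. For symmetric tensors $A$ and $B$ of orders $k$ and $l$,
$$\mathbb E\langle A,W_k(\sqrt aG;a)\rangle\langle B,W_l(\sqrt aG;a)\rangle=\mathbb 1(k=l)\,k!\,a^k\langle A,B\rangle .$$
For unit $v$, we have $\langle v^{\otimes k},W_k(z;1)\rangle=h_k(v^\top z)$.
- **(F2)** If $g=\sum_lg_lh_l/\sqrt{l!}$ in $L^2(\nu_2)$ and $u,u'$ are unit vectors, then $\mathbb E\{g(u^\top G)g(u'^\top G)\}=\sum_lg_l^2(u^\top u')^l$.
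- **(F3)** A polynomial $q$ of degree at most $k$ satisfies $\|q\|_{L^4(\nu_2)}\le3^{k/2}\|q\|_{L^2(\nu_2)}$.
- **(F4)** The inner product $\zeta$ of two independent draws from $\pi_0$ satisfies $\mathbb Ee^{\lambda\zeta}\le e^{\lambda^2/(2p)}$ for all $\lambda\in\mathbb R$.

**Lemma 1 (Hermite statistics).** *For $P\in\mathcal G$, the statistics $\hat S_{j,k}$ and $\hat U$ are unbiased for $S_{j,k}$ and $\tau^2$. For each $L\ge1$, there is a constant $C_L$ with the following properties.*

*(a) If $\tau^2\le L+1$ and $0\le k\le n$, then*
$$\mathbb E\|\hat S_{j,k}-S_{j,k}\|^2\le\frac{C_L^{k+1}\Lambda^k}{k!\,n},\qquad\mathbb E(\hat U-\tau^2)^2\le\frac{C_L\Lambda}n .$$

*(b) If $\tau^2>L+1$, then $\mathbb P(\hat U\le L)\le C_L\Lambda/n$.*

*Proof.* The variable $\hat U$ has mean $\tau^2$ and variance $4s^2\tau^2+2ps^4$, where $s^2\le10/n$. This gives its bound in (a). Part (b) follows from Chebyshev's inequality and $\tau^2/(\tau^2-L)^2\le L+1$.

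Put $B=W_k(\hat\theta;s^2)$. By (F1), $\mathbb EB=\theta^{\otimes k}$ and
$$\mathbb E(\hat S_{j,k}\mid\hat\theta)=\frac1{k!}\mathbb E_j\big\{\psi(V)\langle W_k(X-\mu_j;1),B\rangle\big\},$$
where $B$ is held fixed on the right. Unbiasedness follows. Writing $\hat\theta=\theta+sG$, we have
$$B=\sum_{l=0}^k\binom kls^l\operatorname{Sym}\{\theta^{\otimes(k-l)}\otimes W_l(G;1)\}. \tag{8}$$

*Conditional variance.* Summing (F1) over an orthonormal basis of symmetric tensors gives
$$\mathbb E\|W_l(G;1)\|^2=l!\binom{p+l-1}l\le(p+l)^l.$$
By (8) and Minkowski's inequality, $\mathbb E\|B\|^2\le(\tau+s\sqrt{p+k})^{2k}\le(C_L\Lambda)^k$. Given $\hat\theta$, the summands of $\hat S_{j,k}$ are independent. By (F1) and $\|\psi\|\le1$, the conditional variance is at most $2^k\|B\|^2/(N\,k!)$, whose mean satisfies the required bound.

*Variance of the conditional mean.* Let $\psi_a$ be the coordinates of $\psi$ in an orthonormal basis, and let $A_a=\mathbb E_j\{\psi_a(V)W_k(X-\mu_j;1)\}$. By (F1) and Bessel's inequality, $\|A_a\|^2\le k!\,\mathbb E_j\psi_a^2$, so $\sum_a\|A_a\|^2\le k!$. By (8) and (F1),
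$$\frac1{(k!)^2}\sum_a\operatorname{Var}\langle A_a,B\rangle\le\frac1{k!}\sum_{l=1}^k\binom kl^2s^{2l}\,l!\,\tau^{2(k-l)}\le\frac{C_L^k\,s^2}{k!}.$$
The last step uses $s^{2l}l!\le s^2(s^2k)^{l-1}\le s^2\,10^{l-1}$. ∎

**Lemma 2 (Posterior overlap).** *Let $v\sim\pi_0$ and $0<\eta\le1$. Given $v$, let $\mathcal D$ consist of at most $2n$ independent pairs $(X_i,Y_i)\in\mathbb R^p\times\{-1,1\}$. Assume that $X_i\sim N(\tau_iv,I_p)$ with $0\le\tau_i\le\tau$, that $\mathbb E(Y_i\mid X_i,v)$ is a fixed function of $v^\top X_i$, and that $|\mathbb EY_i|\le1-\eta/2$.*

*Let $Q$ be the law under which all variables are independent, $X_i\sim N(0,I_p)$, and each $Y_i$ keeps its marginal distribution. Let $L_v$ be the likelihood ratio relative to $Q$, and put $B=4e^{\tau^2}/\eta$.*

*(a) For unit vectors $u$ and $u'$, we have $\mathbb E_QL_uL_{u'}\le\exp(2nB|u^\top u'|)$.*

*(b) Let $R$ be the inner product of two independent draws from the posterior of $v$ given $\mathcal D$. Then, for all $k\ge1$,*
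$$\mathbb E|R|^k\le\omega_k^k,\qquad\omega_k=C\big(n/p+\sqrt{k/p}\big),$$
*where $C$ depends only on $(\tau,\eta)$.*

*Proof.* The $i$th factor of $L_u$ has the form $\ell_i(u^\top X_i,Y_i)$. Since $Q$ preserves the marginal of $Y_i$, we have $\int\ell_i(t,y)\,\nu_2(dt)=1$ for both values of $y$. Each value has probability at least $\eta/4$, so $\mathbb E_Q\ell_i^2\le B$. By (F2), the $i$th factor of $\mathbb E_QL_uL_{u'}$ lies in $[0,1+B|u^\top u'|]$. This proves (a).

For (b), define
$$\bar L=\int L_u\,\pi_0(du),\qquad H=\iint L_uL_{u'}\,\mathbb 1(|u^\top u'|>t)\,\pi_0(du)\pi_0(du').$$
Since $H\le\bar L^2$,
$$\mathbb P(|R|>t)=\mathbb E_Q(H/\bar L)\le\mathbb E_Q\sqrt H\le(\mathbb E_QH)^{1/2}.$$
For $t\ge8nB/p$, part (a) and (F4) give
$$\mathbb E_QH\le e^{-(pt-2nB)t}\,\mathbb Ee^{pt|\zeta|}\le2e^{2nBt-pt^2/2}\le2e^{-pt^2/4}.$$
Integrating the resulting tail bound proves (b). ∎

**Lemma 3 (Perturbations with vanishing moments).** *Let $\tau>0$, $k\ge1$ and $0<\epsilon\le\eta/2\le1/2$. For $j=1,2$, suppose that*
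$$\|m_j\|_\infty\le1-\epsilon,\qquad\Big|\int m_j\,d\nu_j\Big|\le1-\eta,\qquad\|f_j\|_\infty\le1,$$
*and that $f_j$ is orthogonal in $L^2(\nu_j)$ to polynomials of degree below $k$. Then*
$$\mathrm{KL}\big(\bar P_{\tau,\mathbf m+\epsilon\mathbf f}\,\|\,\bar P_{\tau,\mathbf m}\big)\le\epsilon n\big(C_{k,\tau}\|f_1\|_\infty^2+\|f_2\|_\infty^2\big)\,\omega_k^k .$$

*Proof.* **(i) Isolating the perturbation.** Mark each observation independently with probability $\epsilon$. Give an unmarked response in group $j$ the conditional mean $m_j(v^\top X)/(1-\epsilon)$ under both laws. Give a marked response the conditional mean $f_j(v^\top X)$ under the first law and zero under the second. Forgetting the marks recovers the two laws in the statement. Revealing the marks can only increase the divergence, so we condition on them.

The covariates and unmarked responses have the same joint distribution under both laws. Under the second law, the marked responses are independent fair signs, independent of everything else. A sign with mean $b$ has divergence at most $b^2$ from a fair sign. Apply the chain rule to the marked responses, and then enlarge each conditioning set by Jensen's inequality. This bounds the conditional divergence by
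$$\sum_{i\text{ marked}}\mathbb E\big[\{\mathbb E(Y_i\mid X_i,\mathcal D_{-i})\}^2\big]. \tag{9}$$
Here $\mathcal D_{-i}$ contains all other observations, and expectations are under the first law.

Marked responses have mean zero. Unmarked responses have absolute mean at most $(1-\eta)/(1-\epsilon)\le1-\eta/2$. Lemma 2 therefore applies to $\mathcal D_{-i}$.

**(ii) One marked observation.** Suppose that $i$ belongs to group $j$. Let $\pi$ be the posterior of $v$ given $\mathcal D_{-i}$, and set $\Omega=\iint|u^\top u'|^k\,\pi(du)\pi(du')$. With $r_1=r$ and $r_2=1$, define
$$A(x)=\int(f_jr_j)(u^\top x)\,\pi(du),\qquad D(x)=\int r_j(u^\top x)\,\pi(du).$$
Given $\mathcal D_{-i}$, the covariate $X_i$ has density $D$ relative to $N(0,I_p)$, and $\mathbb E(Y_i\mid X_i,\mathcal D_{-i})=A(X_i)/D(X_i)$. The $i$th term of (9) is thus the expectation of $\mathbb E_G\{A(G)^2/D(G)\}$.

The Hermite coefficients of $f_jr_j$ of degree below $k$ vanish. By (F2),
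$$\mathbb E_GA(G)^2\le\|f_j\|_\infty^2\,\|r_j\|_{L^2(\nu_2)}^2\,\Omega .$$
If $j=2$, then $D=1$, and the bound is $\|f_2\|_\infty^2\Omega$.

If $j=1$, let $\bar u=\int u\,\pi(du)$ and $b=e^{-\tau-\tau^2/2}$. Jensen's inequality gives $D(x)\ge r(\bar u^\top x)$. Hence $D(x)<b$ implies $\bar u^\top x<-1$. Since $|A|\le\|f_1\|_\infty D$,
$$A(x)^2/D(x)\le A(x)^2/b+\|f_1\|_\infty^2\,\mathbb 1(\bar u^\top x<-1).$$
Moreover, $\|\bar u\|^2=\iint u^\top u'\,\pi(du)\pi(du')$. The Markov and Jensen inequalities then give
$$\mathbb P_G(\bar u^\top G<-1)\le(2k-1)!!\,\|\bar u\|^{2k}\le(2k-1)!!\,\Omega .$$
Thus $\mathbb E_G(A^2/D)\le C_{k,\tau}\|f_1\|_\infty^2\Omega$.

Finally, $\mathbb E\Omega\le\omega_k^k$ by Lemma 2(b), and each group contains $\epsilon n$ marked observations on average. ∎

**Lemma 4 (Tree statistics).** *Let $P\in\mathcal Q_M$. Consider a tree with root $o$ and $k+1\le n$ vertices, each vertex $a$ carrying a label $j(a)\in\{1,2\}$. For independent $V_a\sim P^{(j(a))}$, define*
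$$H=\psi(V_o)\prod_{\text{edges }\{a,b\}}\tilde X_a^\top\tilde X_b .$$
*The tree functional $\mathbb EH$ has an unbiased estimator with variance at most $C\Lambda^k/n$, where $C$ depends only on $(k,M)$.*

*Proof.* Give each vertex its own block of $N=\lfloor n/(k+1)\rfloor$ observations from the appropriate sample. Average $H$ over all choices of one observation per block. By Hoeffding's decomposition, the variance is at most
$$\sum_{S\ne\emptyset}N^{-|S|}\,\mathbb E\big\|\mathbb E(H\mid V_a,\ a\in S)\big\|^2 .$$
It suffices to bound the expectation indexed by $S$ by $Cp^{|S|-1}$.

Let $\mathsf E_a$ integrate out $V_a$ if $a\notin S$ and act as the identity otherwise. For a non-root vertex $a$, define
$$w_a=\mathsf E_a\Big\{\tilde X_a\prod_{c\text{ child of }a}\tilde X_a^\top w_c\Big\}.$$
The conditional expectation of $H$ is the same expression at the root, with $\psi(V_o)$ in place of the leading factor $\tilde X_a$. Vectors attached to distinct children are independent.

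Let $s_a$ count the vertices of $S$ in the subtree rooted at $a$. We show by induction from the leaves that, for every fixed vector $b$,
$$\mathbb E\|w_a\|^2\le Cp^{s_a},\qquad\text{and}\qquad\mathbb E(b^\top w_a)^2\le C\|b\|^2p^{s_a-1}\ \text{ if }s_a\ge1 . \tag{10}$$
We use the bounds on moments of linear forms from Section A.6(i).

If $s_a=0$, Hölder's inequality gives $\|w_a\|\le C\prod_c\|w_c\|\le C$. If $s_a\ge1$, the second bound in (10) implies the first by summing over coordinates. To prove the second, consider
$$F_g=\mathsf E_a\Big\{g(V_a)\prod_c\tilde X_a^\top w_c\Big\}$$
for a scalar function $g$.

- If $a\in S$, condition on the vectors $w_c$. Hölder's inequality gives
$$\mathbb EF_g^2\le C\|g\|_{L^4}^2\prod_c\mathbb E\|w_c\|^2\le C\|g\|_{L^4}^2\,p^{s_a-1}.$$
- If $a\notin S$, choose a child $c_0$ with $s_{c_0}\ge1$. Then $F_g=z^\top w_{c_0}$, where $z$ is independent of $w_{c_0}$ and $\|z\|\le C\|g\|_{L^2}\prod_{c\ne c_0}\|w_c\|$. The induction hypothesis gives $\mathbb EF_g^2\le C\|g\|_{L^2}^2\,p^{s_a-1}$.

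Taking $g=b^\top\tilde X_a$ proves (10). At the root, take $g=\|\psi\|$ if $o\in S$. If $o\notin S$, apply the second case to each coordinate of $\psi$ and sum. Both cases give the bound $Cp^{|S|-1}$. ∎
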